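\documentclass[aps,prx,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\St}{\mathcal S}
\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\BP}{\mathrm{BP}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Belief Propagation and Loop Decay for Many-Body Quantum States:\\ The Optimal Threshold on Bounded-Degree Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cluster corrections to belief propagation (BP) are known to approximate local observables of a PEPS, and to certify exponential decay of correlations, when loop and string weights decay at a rate $c>\log(2(\Delta-1))+1/2$, where $\Delta$ bounds the degree. For every $\Delta\ge3$ we identify the optimal threshold $c_*(\Delta)$ in this criterion with the Shearer threshold of the gas of loops. If loops and strings decay at a rate $c>c_*$, then on all but finitely many connected graphs the additive truncation error and the connected correlators decay at any given rate below $c-c_*$. If $c<c_*$, the criterion says nothing about the state. Every PEPS on a connected, leafless graph that is not $\Delta$-regular then satisfies it, after a change of representation that adds a bounded number of auxiliary tensors. We prove that $c_*(\Delta)\le\log(1.8(\Delta-1))$, that $1.16<c_*(4)<1.52$ (the earlier threshold is $2.29$), and that $c_*(\Delta)=\log(\kappa\Delta)+o(1)$ at large degree, where $\kappa=\max_{z>0}2z^{-2}\log(e^z-z)\approx1.1148$.
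\end{abstract}
\maketitle

\section{Introduction}

Evaluating a local observable in a projected entangled pair state (PEPS) is hard in general~\cite{Schuch}. Belief propagation (BP) gives a cheap approximation that is exact on trees~\cite{AA}. On other graphs its error is a sum over generalized loops~\cite{CC,Evenbly}, which can be reorganized into a cluster expansion~\cite{MV,MZ}.

Midha and Zhang~\cite{MZ} showed that this expansion converges for the free energy when each loop $l$ has weight at most $e^{-c|l|}$ and
\[
c>c_0(\Delta):=\log(2(\Delta-1))+\tfrac12\approx\log(3.30(\Delta-1)).
\]
Midha, Sommers, Tindall and Abanin~\cite{MSTA} extended the theory to observables. They assume the same decay for strings ending on the observables. They conclude that the order-$m$ error in a local expectation value, and the connected correlator at distance $m$, both decay in $m$ at rate $c-c_0$. These results underlie the later treatment of strongly injective PEPS~\cite{Locality} and are reviewed in Ref.~\cite{Review}. Reference~\cite{MSTA} describes $c_0$ as a loose bound, and we know of no later improvement.

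We find the best possible threshold $c_*(\Delta)$. Above it, decay of loops and strings gives convergence of the additive expansion and clustering at every rate below $c-c_*$, with the possible exception of finitely many regular graphs (Theorems~\ref{thm:local} and~\ref{thm:corr}). Below it, the hypothesis can be met by GHZ states and by computationally hard states (Theorem~\ref{thm:converse}). We also lower the threshold for the relative-error expansion, for single-site observables at every degree and for regions of any fixed size at large degree (Theorem~\ref{thm:ratio}).

The threshold is defined by an extremal problem on graphs, which we bound at every degree and solve asymptotically (Theorem~\ref{thm:value}). Counting paths suggests the value $\log(\Delta-1)$, and this is asymptotically correct for the even subgraphs of the Ising model~\cite{PRS}. For general loops it is too small. The correct value is $\log(\kappa\Delta)+o(1)$ with $\kappa\approx1.1148$, because densely branched loops proliferate before simple cycles do.

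Several tools are borrowed. That negative weights are the worst case for a polymer gas is due to Shearer~\cite{Shearer} and Scott and Sokal~\cite{SS}. For the independence polynomial the corresponding threshold is known to be computational~\cite{GGS}. Passing from a zero-free disk to truncation bounds and correlation decay is also standard~\cite{Barvinok,Regts}. The new steps are a reduction of strings to loops, a realization of the worst-case loop gas as the norm of a PEPS, and an asymptotically sharp count of loops.

Section~\ref{sec:setup} sets up the expansions and the threshold. Sections~\ref{sec:local} and~\ref{sec:corr} treat observables and correlators, Sec.~\ref{sec:limits} gives the converse, and Sec.~\ref{sec:disc} lists what remains open. Complete proofs are in the Supplementary Material.

\section{Tensor network expansions}\label{sec:setup}

\subsection{Setup and notation}

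Fix $\Delta\ge3$. All graphs are finite and simple, with maximum degree at most $\Delta$. We identify an edge set $F$ with the subgraph it forms, and write $V(F)$ for its vertices and $|F|$ for its number of edges. A \emph{leaf} is a vertex of degree one, and a \emph{loop} is a nonempty connected edge set without leaves.

Let $\psi\ne0$ be a PEPS on a connected graph $G=(V,E)$ with $N$ vertices and arbitrary finite bond and physical dimensions. Fix self-consistent BP messages $\mu_{v\to w}$ for the network $\ev{\psi|\psi}$, with nonzero overlaps and nonzero BP value $Z_\BP$. On an edge $e=vw$ put
\[
\mathcal P_e=\frac{\mu_{v\to w}\otimes\mu_{w\to v}}{\mu_{v\to w}\star\mu_{w\to v}},\qquad \mathcal P_e^\perp=1-\mathcal P_e ,
\]
where $\star$ is contraction. For an operator $O$ and $F\subseteq E$, insert $\mathcal P^\perp_e$ on the edges of $F$ and $\mathcal P_e$ on all other edges of the network $\ev{\psi|O|\psi}$. Let $Z^O_F$ be the result divided by $Z_\BP$. We omit the superscript when $O$ is the identity, and $O_A$ denotes an operator supported on a nonempty set $A$. Three standard facts~\cite{Evenbly,MSTA} will be used.
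\begin{enumerate}
\item[(F1)] $\ev{\psi|O|\psi}=Z_\BP\sum_FZ^O_F$, with $Z^O_\emptyset=\ev O_\BP$ and $Z_\emptyset=1$.
\item[(F2)] $Z^{O_A}_F=0$ if $F$ has a leaf outside $A$, and $Z_F=0$ if $F$ has any leaf. This is self-consistency.
\item[(F3)] $Z^{O_AO_B}_{F\cup F'}=Z^{O_A}_FZ^{O_B}_{F'}$ if $A\cup V(F)$ and $B\cup V(F')$ are disjoint, because $\mathcal P_e$ has rank one. Either operator may be absent.
\end{enumerate}
A \emph{string on $A$} is an edge set, possibly empty, that has no leaf outside $A$ and all of whose components meet $A$. These sets form $\St_A$.

\begin{defn}[Decay of loops and strings]
The loops have \emph{$c$-decay} if $|Z_l|\le e^{-c|l|}$ for every loop $l$. The strings of $O_A$ have \emph{$(c,K)$-decay} if $|Z^{O_A}_F|\le Ke^{-c|F|}$ for every $F\in\St_A$.
\end{defn}

The prefactor one for loops is also required by the tail bound on which the proofs of Ref.~\cite{MSTA} rest. Our strings become the connected strings of that paper when $A$ is merged into one vertex.

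\subsection{Cluster expansion}

Give every excited edge a factor $\zeta$, and set
\[
\ZZ^O(\zeta)=\sum_FZ^O_F\,\zeta^{|F|},\qquad f_O(\zeta)=\ZZ^O(\zeta)/\ZZ(\zeta).
\]
Then $f_O(0)=\ev O_\BP$ and $f_O(1)=\ev O$. A cluster of order $j$ acquires the factor $\zeta^j$, so truncating by cluster order is the same as truncating a Taylor series. Write $T_m[g]$ for the degree-$m$ Taylor polynomial of $g$ at $0$, evaluated at $1$. The derivative and ratio estimators of Ref.~\cite{MSTA} are
\[
\ev O_m=T_m[f_O],\qquad \ev O_m^\times=\ev O_\BP\exp T_m\big[\log(f_O/f_O(0))\big].
\]
We use these estimators unchanged.

\subsection{The threshold}

For a graph $H$ define
\[
\Theta_H(x)=\sum_\Gamma\prod_{l\in\Gamma}\big(-x^{|l|}\big),
\]
where $\Gamma$ runs over families of vertex-disjoint loops of $H$, including the empty family. Call a graph \emph{open} if each component has a vertex of degree less than $\Delta$. Subgraphs of open graphs are open, and so are proper subgraphs of connected graphs.

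\begin{defn}[Loop-gas threshold]
Let $x_\Delta=\inf\{x>0:\Theta_H(x)=0\text{ for some open }H\}$ and $c_*(\Delta)=-\log x_\Delta$.
\end{defn}

\begin{theorem}[Value of the threshold]\label{thm:value}
Put
\[
\lambda_\Delta=\sup_{s>0}\frac{\big((1+s)^\Delta-\Delta s\big)^{2/\Delta}-1}{s^2},\qquad
\kappa=\max_{z>0}\frac{2\log(e^z-z)}{z^2}\approx1.1148 .
\]
For every $\Delta\ge3$,
\[
\log(\Delta-1)<\log\lambda_\Delta\le c_*(\Delta)\le c_1(\Delta):=\log\big(1.8(\Delta-1)\big).
\]
As $\Delta\to\infty$, $c_*(\Delta)=\log(\kappa\Delta)+O(\Delta^{-2/25})$. At small degrees the following bounds hold.
\begin{center}
\begin{tabular}{c|ccc}
$\Delta$&lower bound on $c_*$&upper bound on $c_*$&$c_0$\\\hline
$3$&$0.74$&$1.03$&$1.89$\\
$4$&$1.16$&$1.52$&$2.29$\\
$6$&$1.69$&$2.09$&$2.80$
\end{tabular}
\end{center}
\end{theorem}

The hardest part is the asymptotic upper bound. Where the vertices of a loop span few edges of $G$, closing a cycle is costly, and the count reduces to counting paths. Where they span many edges, the loop lies in a few neighborhoods, and a Gaussian integral produces the constant $\kappa$.

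\section{Local observables}\label{sec:local}

\begin{theorem}[Estimating local observables]\label{thm:local}
Let $c>c_*(\Delta)$ and $0<d<c-c_*(\Delta)$. There are constants $C$ and $N_0$, depending only on $\Delta,c,d$, with the following property. Suppose that $G$ is not $\Delta$-regular or has $N\ge N_0$, that the loops have $c$-decay, and that the strings of $O_A$ have $(c,K)$-decay. Then for all $m\ge0$,
\[
\big|\ev{O_A}-\ev{O_A}_m\big|\le K\,C^{|A|}e^{-d(m+1)} .
\]
If $d<c-c_1(\Delta)$, one can take $N_0=1$.
\end{theorem}

Since $c_0-c_1>0.6$, this improves both the threshold and the rate of Ref.~\cite{MSTA} on every graph. As in that paper, $|A|$ is regarded as a constant. Our prefactor is exponential in $|A|$, whereas the one displayed there is linear.

The definition of $c_*$ mentions only closed loops, so it is not obvious that it controls strings. The proof replaces $A$ by an auxiliary cycle. This turns every string into a loop of another open graph, to which the same threshold applies.

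The ratio estimator also needs $\ZZ^{O}$ to have no zeros, which constrains the total weight of the strings on $A$.

\begin{theorem}[Relative error]\label{thm:ratio}
Let $d>0$ and $K\ge1$. Suppose that the loops have $c$-decay, that $\ev{O_A}_\BP\ne0$, and that the strings of $O_A$ have $(c,K|\ev{O_A}_\BP|)$-decay. Assume that either
\begin{enumerate}
\item[(i)] $|A|=K=1$ and $c-d\ge c_1(\Delta)$, or
\item[(ii)] $c-d\ge\log(\kappa\Delta)+\epsilon$ for some $\epsilon>0$, and $\Delta$ is large enough in terms of $\epsilon$, $|A|$ and $K$.
\end{enumerate}
Then $\ev{O_A}\neq0$ and $\big|\ev{O_A}^\times_m/\ev{O_A}-1\big|\le C_d\,e^{-d(m+1)}$, where $C_d$ depends only on $d$.
\end{theorem}

\section{Correlation functions}\label{sec:corr}

\begin{theorem}[Decay of correlations]\label{thm:corr}
Let $c,d,C$ and $G$ be as in Theorem~\ref{thm:local}, and let the loops have $c$-decay. Let $A$ and $B$ be disjoint, and suppose that the strings of $O_A$, $O_B$ and $O_AO_B$ have $(c,K)$-decay. Then
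\[
\big|\ev{O_AO_B}-\ev{O_A}\ev{O_B}\big|\le(K+K^2)\,C^{|A|+|B|}e^{-d\,\dist(A,B)} .
\]
\end{theorem}

The correlation length is therefore at most $1/(c-c_*)$. On the square lattice, decay of loops and strings by a factor $0.21$ per edge now certifies clustering. The earlier criterion needed a factor of about $0.10$.

\section{Limits of loop decay}\label{sec:limits}

\begin{theorem}[Optimality]\label{thm:converse}
\leavevmode
\begin{enumerate}
\item[(i)] Let $c<c_*(\Delta)$. There are a graph $J$ and an integer $D_0$, depending only on $\Delta$ and $c$, with the following property. Let $\phi\ne0$ be a PEPS of bond dimension $D$ on a connected graph $G_0$ that has minimum degree at least two and is not $\Delta$-regular. Then a positive multiple of $\phi$ has a PEPS representation on $G_0$ joined to $J$ by one edge, with maximum degree at most $\Delta$, bond dimension at most $\max(D+1,D_0)$, and no physical legs on $J$. This representation has a BP fixed point with positive semidefinite messages for which
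\[
|Z^O_F|\le\|O\|\,e^{-c|F|}\quad\text{for every operator $O$ and every edge set $F$.}
\]
\item[(ii)] Let $c>c_*(\Delta)$ and $d>c-c_*(\Delta)$. There are a PEPS on a connected open graph and a single-site projector $O$ such that the loops have $c$-decay, the strings of $O$ have $(c,1)$-decay, and $e^{dm}|\ev O-\ev O_m|$ is unbounded in $m$.
\end{enumerate}
\end{theorem}

Applying (i) to GHZ states on long rings shows that Theorem~\ref{thm:corr} fails for every $c<c_*$. Theorem~\ref{thm:local} fails too, since in the construction all estimators of order $m<|E|$ return the expectation value in an arbitrary product state. Part (ii) shows that the range of rates in Theorem~\ref{thm:local} cannot be enlarged beyond its endpoint.

For tensors with rational entries the transformation in (i) takes polynomial time, and it adds only fixed algebraic entries and a power of two. Thus, for $c<c_*$, the promise of decay makes estimating local observables no easier than it is for general PEPS. That problem is PP-hard at constant additive error, because PEPS on the square lattice encode postselected circuits~\cite{Schuch}. (For $\Delta=3$, first split each four-valent tensor into two.)

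\section{Discussions}\label{sec:disc}

A single constant $c_*(\Delta)$ separates the decay rates that give controlled expansions and clustering from those that place no restriction on the state. We do not treat $c=c_*$, and at fixed $\Delta$ we have bounds on $c_*$ but no closed form.

Optimality refers to all graphs of degree at most $\Delta$ and all bond dimensions. The extremal examples are not injective and use an exact cancellation. A particular lattice, or a quantitative injectivity assumption, may therefore allow a smaller threshold. The exact threshold for the ratio estimator at fixed $\Delta$ and $|A|$ also remains open.

\begin{thebibliography}{99}
\bibitem{Schuch} N. Schuch, M. M. Wolf, F. Verstraete and J. I. Cirac, Phys. Rev. Lett. \textbf{98}, 140506 (2007).
\bibitem{AA} R. Alkabetz and I. Arad, Phys. Rev. Research \textbf{3}, 023073 (2021).
\bibitem{CC} M. Chertkov and V. Y. Chernyak, J. Stat. Mech. P06009 (2006).
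\bibitem{Evenbly} G. Evenbly, N. Pancotti, A. Milsted, J. Gray and G. K.-L. Chan, Loop series expansions for tensor networks, arXiv:2409.03108.
\bibitem{MV} N. Macris and M. Vuffray, Polymer expansions for cycle LDPC codes, arXiv:1202.2778.
\bibitem{MZ} S. Midha and Y. F. Zhang, PRX Quantum \textbf{7}, 033010 (2026), arXiv:2510.02290.
\bibitem{MSTA} S. Midha, G. M. Sommers, J. Tindall and D. A. Abanin, Belief propagation and tensor network expansions for many-body quantum systems: rigorous results and fundamental limits, arXiv:2604.03228.
\bibitem{Locality} S. Midha, Y. F. Zhang, D. Malz, D. A. Abanin and S. Gopalakrishnan, Algorithmic locality of quantum tensor network belief propagation, arXiv:2604.21919.
\bibitem{Review} J. Tindall \emph{et al.}, Belief propagation for tensor networks: a free energy perspective, arXiv:2612.13693.
\bibitem{PRS} V. Patel, G. Regts and A. Stam, A near-optimal zero-free disk for the Ising model, arXiv:2311.05574.
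\bibitem{Shearer} J. B. Shearer, Combinatorica \textbf{5}, 241 (1985).
\bibitem{SS} A. D. Scott and A. D. Sokal, J. Stat. Phys. \textbf{118}, 1151 (2005).
\bibitem{GGS} A. Galanis, L. A. Goldberg and D. \v Stefankovi\v c, Inapproximability of the independent set polynomial below the Shearer threshold, ICALP 2017.
\bibitem{Barvinok} A. Barvinok, \emph{Combinatorics and Complexity of Partition Functions} (Springer, 2016).
\bibitem{Regts} G. Regts, Probab. Theory Relat. Fields \textbf{186}, 621 (2023).
\bibitem{GK} C. Gruber and H. Kunz, Commun. Math. Phys. \textbf{22}, 133 (1971); R. Bissacot, R. Fern\'andez and A. Procacci, J. Stat. Phys. \textbf{139}, 598 (2010).
\bibitem{Vontobel} P. O. Vontobel, IEEE Trans. Inf. Theory \textbf{59}, 6018 (2013).
\bibitem{AS} N. Alon and J. H. Spencer, \emph{The Probabilistic Method}, 4th ed. (Wiley, 2016), Sec.~1.2.
\bibitem{Sap} A. A. Sapozhenko, Metody Diskret. Analiz. \textbf{45}, 42 (1987).
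\end{thebibliography}

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\section*{Supplementary Material}

\section{The loop gas}

Given complex loop weights $w_l$ and $U\subseteq V$, let $\Xi_U=\sum_\Gamma\prod_{l\in\Gamma}w_l$, summed over families of vertex-disjoint loops of the induced graph $G[U]$. The weights $-x^{|l|}$ give $\Theta_U:=\Theta_{G[U]}(x)$. Sorting by the loop through a vertex $v\in U$,
\begin{equation}\label{eq:rec}
\Xi_U=\Xi_{U-v}+\sum_{l\subseteq G[U],\ l\ni v}w_l\,\Xi_{U\setminus V(l)} .
\end{equation}
The triangle shows that $x_\Delta\le1$, and Sec.~\ref{sec:value} shows independently that $x_\Delta>0$. The first lemma is Shearer's argument~\cite{Shearer,SS}.

\begin{lemma}[Domination]\label{lem:dom}
Let $G$ be open, $0<x<x_\Delta$ and $|w_l|\le x^{|l|}$. For $U'\subseteq U$ and $v\in U$ we have $\Theta_{U'}\ge\Theta_U>0$, $\Xi_U\ne0$, and
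\[
\Big|\frac{\Xi_{U'}}{\Xi_U}\Big|\le\frac{\Theta_{U'}}{\Theta_U},\qquad
\Big|\frac{\Xi_U}{\Xi_{U-v}}-1\Big|\le1-\frac{\Theta_U}{\Theta_{U-v}}<1 .
\]
\end{lemma}
\begin{proof}
Each $\Theta_U$ equals $1$ at the origin and has no zero in $(0,x]$, so it is positive. Equation~\eqref{eq:rec} then gives $\Theta_U\le\Theta_{U-v}$. Now induct on $|U|$. Dividing \eqref{eq:rec} by $\Xi_{U-v}$ and using the first inequality for $U-v$ gives the second inequality for $U$. Hence $|\Xi_U/\Xi_{U-v}|\ge\Theta_U/\Theta_{U-v}>0$, and the first inequality for $U$ follows by telescoping.
\end{proof}

\begin{lemma}[Closing the strings]\label{lem:close}
Let $G$ be connected, possibly $\Delta$-regular. Let $0<x<x_\Delta$ and $M=(2/x)^{\Delta+3}$. For every nonempty $A\subseteq V$,
\[
\sum_{F\in\St_A}x^{|F|}\,\frac{\Theta_{V\setminus(A\cup V(F))}}{\Theta_{V\setminus A}}\le M^{|A|}.
\]
\end{lemma}
\begin{proof}
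Let $\partial A$ be the set of edges with exactly one end in $A$. Build a graph $G'$ by deleting $A$ and giving each edge of $\partial A$ its own new endpoint. Place these endpoints, together with three further vertices, on a cycle $R$. Let $o$ be one of the three. New vertices have degree at most three, $o$ has degree two, and $G'$ is connected. Thus $G'$ is open.

Suppose $F\in\St_A$ has no edge inside $A$. Then $F\cup R$ is a loop of $G'$ through $o$, and it misses exactly the vertices $V\setminus(A\cup V(F))$. Different $F$ give different loops. Equation~\eqref{eq:rec} at $o$ and Lemma~\ref{lem:dom} for $G'$ give
\[
\sum_{F}x^{|F|+|\partial A|+3}\,\Theta_{V\setminus(A\cup V(F))}\le\Theta_{G'-o}-\Theta_{G'}\le\Theta_{V\setminus A},
\]
where the sum is over these $F$. Allowing edges inside $A$ multiplies the sum by at most $2^{\Delta|A|}$. Finally, $|\partial A|\le\Delta|A|$.
\end{proof}

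For a PEPS we take $w_l=Z_l\zeta^{|l|}$. Separating the components of an edge set that meet $A$, facts (F2) and (F3) give
\begin{equation}\label{eq:strings}
\ZZ=\Xi_V,\qquad \ZZ^{O_A}=\sum_{F\in\St_A}Z^{O_A}_F\zeta^{|F|}\,\Xi_{V\setminus(A\cup V(F))}.
\end{equation}

\begin{lemma}[Switching]\label{lem:switch}
For disjoint $A,B$, the polynomial $\ZZ^{O_AO_B}\ZZ-\ZZ^{O_A}\ZZ^{O_B}$ is divisible by $\zeta^{\dist(A,B)}$. For $v\ne w$, the polynomial $\Xi_{V-v-w}\Xi_V-\Xi_{V-v}\Xi_{V-w}$ is divisible by $\zeta^{\dist(v,w)}$.
\end{lemma}
\begin{proof}
Take edge sets with $|F_1|+|F_2|<\dist(A,B)$. The set $X$ of vertices reachable from $A$ through $F_1\cup F_2$ misses $B$. Write $F_i=F_i'\cup F_i''$, where $F_i'$ lies inside $X$ and $F_i''$ avoids $X$. By (F3),
\[
Z^{O_AO_B}_{F_1}Z_{F_2}=Z^{O_A}_{F_1'\cup F_2''}\,Z^{O_B}_{F_2'\cup F_1''}.
\]
Exchanging $F_1''$ and $F_2''$ is an involution on such pairs that preserves the total size. This proves the first claim. The second has the same proof, with the two operator insertions replaced by the indicators of $v\notin V(F)$ and $w\notin V(F)$.
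\end{proof}

To bound $x_\Delta$ from below we use the Gruber--Kunz condition~\cite{GK}. Call $(y,\beta)$, with $y>0$ and $\beta>1$, \emph{admissible} if
\begin{equation}\label{eq:adm}
\sum_{l\ni v}y^{|l|}\beta^{|V(l)|-1}\le1-1/\beta
\end{equation}
in every graph and at every vertex $v$ of degree less than $\Delta$.

\begin{lemma}[Sufficient condition]\label{lem:GK}
Let $(y,\beta)$ be admissible, $|w_l|\le y^{|l|}$, and $G[U]$ open. Then $\Xi_U\ne0$, and $|\Xi_{U-v}/\Xi_U|\le\beta$ whenever $v\in U$ has fewer than $\Delta$ neighbors in $U$. In particular $y\le x_\Delta$.
\end{lemma}
\begin{proof}
Induct on $|U|$, noting that such a $v$ exists if $U\neq\emptyset$. Remove the vertices of a loop through $v$ one at a time, starting with $v$, so that each is adjacent to an earlier one. Each then has fewer than $\Delta$ remaining neighbors, so $|\Xi_{U\setminus V(l)}/\Xi_{U-v}|\le\beta^{|V(l)|-1}$. Equations~\eqref{eq:rec} and~\eqref{eq:adm} give $|\Xi_U/\Xi_{U-v}|\ge1/\beta$.
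\end{proof}

\section{Local observables and correlation functions}

\begin{proof}[Proof of Theorems~\ref{thm:local} and~\ref{thm:corr}]
Choose $x$ with $e^{d-c}<x<x_\Delta$, and put $\theta=e^{d-c}/x<1$. On the larger disk $|\zeta|\le xe^c$ we have $|w_l|\le x^{|l|}$. The smaller disk $|\zeta|\le e^d$ has $\theta$ times its radius. We claim that on the smaller disk
\begin{equation}\label{eq:one}
|\Xi_U/\Xi_{U-v}-1|\le(1+\theta)/2\qquad(v\in U\subseteq V).
\end{equation}

Suppose $G[U]$ is open. By Lemma~\ref{lem:dom}, the function $\Xi_U/\Xi_{U-v}-1$ is analytic and bounded by $1$ on the larger disk. It vanishes at $0$, so the Schwarz lemma bounds it by $\theta$ on the smaller disk.

Otherwise $U=V$ and $G$ is $\Delta$-regular. Choose $r$ with $(M+1)\theta^r\le(1-\theta)/2$, and let $N_0=\Delta^{r+1}$. Then some vertex $w$ has $\dist(v,w)\ge r$. Put
\[
P=\Xi_V/\Xi_{V-v}-1,\qquad \tilde P=\Xi_{V-w}/\Xi_{V-w-v}-1 .
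\]
Both are analytic on the larger disk. There $|\tilde P|\le1$, and $|P|\le M$ by \eqref{eq:rec} and Lemmas~\ref{lem:dom} and~\ref{lem:close} with $A=\{v\}$. By Lemma~\ref{lem:switch}, $P-\tilde P$ vanishes to order $r$. On the smaller disk the Schwarz lemma gives $|P|\le\theta+(M+1)\theta^r$, which proves \eqref{eq:one}.

It follows that $\ZZ\ne0$ and $|\Xi_{V\setminus A}/\Xi_V|\le(2/(1-\theta))^{|A|}$ on the smaller disk. Now use \eqref{eq:strings}, Lemma~\ref{lem:dom} for the open graph $G-A$, and Lemma~\ref{lem:close}. We obtain
\[
|f_{O_A}(\zeta)|\le KC_1^{|A|}\quad\text{for }|\zeta|\le e^d,\qquad C_1=\frac{2M}{1-\theta}.
\]
Cauchy's estimate bounds the $j$th Taylor coefficient by $KC_1^{|A|}e^{-dj}$. Summing over $j>m$ proves Theorem~\ref{thm:local} with $C=C_1/(1-e^{-d})$. Its last sentence is proved in Sec.~\ref{sec:ratio}.

The function $f_{O_AO_B}-f_{O_A}f_{O_B}$ is analytic on the same disk and bounded there by $(K+K^2)C_1^{|A|+|B|}$. By Lemma~\ref{lem:switch} it vanishes to order $\dist(A,B)$. The Schwarz lemma at $\zeta=1$ proves Theorem~\ref{thm:corr}.
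\end{proof}

\section{Realizing the worst-case loop gas}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
\emph{The graph $J$.} Given $\bar x>x_\Delta$, take an open graph whose polynomial has a zero in $(0,\bar x)$. Let $x_J$ be the least positive zero of $\Theta_H$ over all its subgraphs $H$. Let $J$ be an edge set of least size with $\Theta_J(x_J)=0$. The polynomial $\Theta_H$ is multiplicative over components and is unchanged when the edge at a leaf is deleted. So $J$ is connected and leafless. Being open, it has a vertex $a$ of degree less than $\Delta$. Fix $0<x\le x_J$. Then $\Theta_{E'}(x)\ge0$ for all $E'\subseteq J$.

\emph{A square root of the loop gas.} For $F\subseteq J$ define
\[
\omega(F)=\sum_{E'\subseteq F}(-1)^{|F\setminus E'|}\sqrt{\Theta_{E'}(x)} .
\]
This is multiplicative over components. It vanishes if $F$ has a leaf, because the terms with and without the edge at that leaf cancel. By M\"obius inversion, $\sqrt{\Theta_{E'}(x)}$ is therefore the partition function of the loop gas on $E'$ with weights $\omega(l)$.

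This gas is a tensor network without physical legs. Each bond of $J$ has a basis consisting of $|0\rangle$ and one vector $|l\rangle$ per loop. The tensor at $v$ has entry $1$ when all indices are $0$. For each loop $l\ni v$, its entry is a fixed $|V(l)|$th root of $\omega(l)$ when the edges of $l$ at $v$ carry $l$ and the other edges carry $0$. All other entries vanish.

\emph{The state.} Form $G=(V,E)$ by joining $a$ to a vertex of $G_0$ of degree less than $\Delta$. Fix a normalized product state $\Omega$ on the sites of $G_0$ and a number $\gamma>0$. Consider two PEPS on $G$.
\begin{itemize}
\item The first has the above network on $J$, the state $\Omega$ on $G_0$, and the single index $0$ on every edge outside $J$.
\item The second is $\gamma\phi$, extended to $G$ by one-dimensional bonds and entries $1$.
\end{itemize}
Take the direct sum of the two on every bond space and every tensor. Since $G$ is connected, the resulting state is
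\[
\psi=\sqrt{\Theta_J(x)}\,\Omega+\gamma\phi .
\]

Put the message $|0\rangle\langle0|$ on every directed edge. Every vertex has degree at least two. Fixing all but one of its indices to $0$ thus selects the first summand. It also forces the last index to be $0$, because loops have no leaves. Hence the messages are self-consistent, and $Z_\BP=1$.

\emph{The weights.} For $E'\subseteq E$, let $\psi_{E'}$ be the state obtained by fixing the bonds outside $E'$ to $0$. Then $\sum_{F\subseteq E'}Z^O_F=\ev{\psi_{E'}|O|\psi_{E'}}$. If $E'\ne E$, only the first summand survives, and $\psi_{E'}=\sqrt{\Theta_{E'\cap J}(x)}\,\Omega$.

Suppose the cross terms in $\ev{\psi|O|\psi}$ vanish. Let $k(F)$ be the number of components of $F$. M\"obius inversion gives
\begin{equation}\label{eq:weights}
Z^O_F=\begin{cases}
(-1)^{k(F)}x^{|F|}\ev{\Omega|O|\Omega}&\text{if $F\subseteq J$ is leafless},\\
\gamma^2\ev{\phi|O|\phi}&\text{if }F=E,\\
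0&\text{otherwise.}
\end{cases}
\end{equation}
We take $\gamma^2\|\phi\|^2\le x^{|E|}$, so that $|Z^O_F|\le\|O\|x^{|F|}$. A suitable power of two is easy to find, since $\|\phi\|$ is at most the product of the Frobenius norms of its tensors.

For (i), take $\bar x=e^{-c}$ and $x=x_J$. Then $\psi=\gamma\phi$, there are no cross terms for any $O$, and the claim follows. Note that $f_O(\zeta)=\ev{\Omega|O|\Omega}+O(\zeta^{|E|})$.

For (ii), take $\bar x=e^{d-c}$ and $x=e^{-c}<x_\Delta\le x_J$. Let $G_0$ be a triangle of qubits, with $\Omega=|000\rangle$ and $\phi=|111\rangle$, and let $O=|1\rangle\langle1|$ on one site. Cross terms vanish for $O$ and for the identity, so
\[
f_O(\zeta)=\frac{\gamma^2\zeta^{|E|}}{\Theta_J(x\zeta)+\gamma^2\zeta^{|E|}} .
\]
For small $\gamma$, Hurwitz's theorem gives a pole near $x_J/x<e^d$. An error of order $e^{-dm}$ would force the Taylor series to have radius of convergence at least $e^d$, which is impossible.
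\end{proof}

\section{Counting loops}\label{sec:value}

The three subsections below prove Theorem~\ref{thm:value}.

\subsection{An upper bound at every degree}

Put $n=\Delta-1$. For a graph $H$ and a vertex set $U$, let $S(H,U)$ be the sum of $y^{|F|}\beta^{|V(F)\setminus U|}$ over strings $F$ on $U$ with no edge inside $U$. For $e\in\partial U$, let $S_e(H,U)$ be the part of this sum with $e\in F$.

\begin{lemma}\label{lem:explore}
Let $y,t>0$, $\beta>1$ and $u=1+t$, and suppose that
\begin{equation}\label{eq:C1}
y\beta\big[(1+y)^bu^{n-b}-1\big]\le tu^b\qquad(b=0,\dots,n).
\end{equation}
Then $S(H,U)\le u^{|\partial U|}$ and $S_e(H,U)\le tu^{|\partial U|-1}$. Moreover, $(y,\beta)$ is admissible if in addition
\begin{equation}\label{eq:C2}
y\beta\,u^n(u^n-1-nt)/t\le1-1/\beta .
\end{equation}
\end{lemma}
\begin{proof}
Induct on the number of edges of $H$. If $\partial U=\emptyset$ then $S=1$. Otherwise $S(H,U)=S(H-e,U)+S_e(H,U)$, so it suffices to bound $S_e$.

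Let $w$ be the end of $e$ outside $U$. Suppose $w$ has $b$ further edges into $U$ and $b'\le n-b$ other edges. Delete the $b+1$ edges between $w$ and $U$. The set $U'=U\cup\{w\}$ then has $q=|\partial U|-1-b+b'$ boundary edges.

A string containing $e$ consists of $e$, a subset of the $b$ edges, and a string on $U'$. If the subset is empty, the string on $U'$ must use one of the $b'$ edges, since $w$ is not a leaf. Sort these strings by the first such edge and delete the earlier ones. By induction their total weight is at most $\sum_{i=1}^{b'}tu^{q-i}=u^q-u^{q-b'}$. Therefore
\[
S_e\le y\beta\big[(1+y)^bu^q-u^{q-b'}\big]
=y\beta\,u^{|\partial U|-1-b}\big[(1+y)^bu^{b'}-1\big]\le tu^{|\partial U|-1}.
\]

For admissibility, let $v$ have neighbors $w_1,w_2,\dots$, at most $n$ in number. Consider loops whose first two edges at $v$ are $vw_i$ and $vw_j$, with $i<j$. Delete from the graph all of $vw_1,\dots,vw_j$ except $vw_i$. What remains of the loop is a string on $\{v,w_j\}$ containing $vw_i$, and this pair of vertices has at most $1+(n-j)+n$ boundary edges. So the left side of \eqref{eq:adm} is at most
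\[
y\beta\,tu^n\sum_{j=2}^n(j-1)u^{n-j}=y\beta\,u^n(u^n-1-nt)/t.\qedhere
\]
\end{proof}

Take
\begin{equation}\label{eq:choice}
y=\frac5{9n},\qquad\beta=\frac{27}{20},\qquad t=\frac2{5n},
\end{equation}
and write $\tau=b/n$. By convexity of the exponential, $n$ times the left side of \eqref{eq:C1} is at most
\[
\tfrac34\big[\tau(e^{5/9}-1)+(1-\tau)(e^{2/5}-1)\big]\le0.558\,\tau+0.369(1-\tau).
\]
By Bernoulli's inequality, $n$ times the right side is at least $0.56\,\tau+0.4(1-\tau)$. The left side of \eqref{eq:C2} is at most $\frac{15}8e^{2/5}(e^{2/5}-\frac75)<0.257<\frac7{27}$. Lemma~\ref{lem:GK} now gives $c_*\le c_1$.

The tabulated upper bounds follow by substituting
\[
(y,\beta,t)=(0.36,\,1.2,\,0.24),\quad(0.22,\,1.25,\,0.15),\quad(0.124,\,1.3,\,0.086)
\]
into \eqref{eq:C1} and \eqref{eq:C2} for $\Delta=3,4,6$, respectively.

\subsection{The lower bound}

We use a first-moment count in random graph covers, as in Ref.~\cite{Vontobel}. Fix a rational $s>0$, and put $\Phi=(1+s)^\Delta-\Delta s$ and $\lambda=(\Phi^{2/\Delta}-1)/s^2$. Give each subset $\sigma$ of a $\Delta$-element set with $|\sigma|\ne1$ the probability $p(\sigma)=s^{|\sigma|}/\Phi$. Let $\rho\in(0,1)$ be the probability that $\sigma$ contains a given element. Let $n\to\infty$ through integers for which all $np(\sigma)$ are integers.

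In the complete graph on $\Delta+1$ vertices, replace each vertex by a fiber of $n$ vertices and each edge by an independent uniform perfect matching. The result is a simple $\Delta$-regular graph on $N=(\Delta+1)n$ vertices. Put $k=\rho N\Delta/2$.

A \emph{pattern} selects a set of half-edges at each vertex so that every $\sigma$ occurs $np(\sigma)$ times in each fiber. By Stirling's formula there are $\Phi^Ns^{-2k}e^{-O(\log n)}$ patterns. A given matching pairs the selected half-edges with each other with probability
\[
\binom n{\rho n}^{-1}\ge\frac{(\lambda s^2)^{\rho n}}{(1+\lambda s^2)^n}=(\lambda s^2)^{\rho n}\Phi^{-2n/\Delta}.
\]
All $N\Delta/(2n)$ matchings do so with probability at least $(\lambda s^2)^k\Phi^{-N}$. In that case the pattern is a leafless set of $k$ edges, and distinct patterns give distinct sets.

Conditioned on this event, the selected half-edges are matched uniformly. Reveal the component of a vertex one edge at a time. Each of the first $g=\lfloor n^{1/3}\rfloor$ steps closes a cycle with probability at most $g/(\rho n-g)$. Every component contains a cycle, so the vertex lies in a component with at most $g$ edges with probability $O(n^{-1/3})$. There are at most $k/g$ larger components. Hence the expected number of components is $O(n^{2/3})$. By Markov's inequality and averaging, some graph contains at least $\lambda^ke^{-O(\log n)}$ leafless sets with $k$ edges and at most $j=O(n^{2/3})$ components.

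Let $x<x_\Delta$. The ratios in Lemma~\ref{lem:close} are at least one, so taking $A=\{v\}$ in the component of $v$ gives $\sum_{l\ni v}x^{|l|}\le M$. Consequently
\[
(x\lambda)^ke^{-O(\log n)}\le(1+NM)^j=e^{o(n)} .
\]
Since $k$ is proportional to $n$, we get $x\lambda\le1$. Thus $c_*\ge\log\lambda_\Delta$.

For small $s$ we have $\lambda=\Delta-1+\frac13(\Delta-1)(\Delta-2)s+O(s^2)$, so $\lambda_\Delta>\Delta-1$. The choices $s=0.32,\,0.21,\,0.13$ give $\lambda_3>2.10$, $\lambda_4>3.21$ and $\lambda_6>5.43$, which are the tabulated lower bounds. Finally, take $s=z/\Delta$ with $z$ the maximizer defining $\kappa$. Then $\Phi=e^z-z-O(1/\Delta)$ and $\Phi^{2/\Delta}-1\ge(2/\Delta)\log\Phi$, so $\lambda_\Delta\ge\kappa\Delta-O(1)$.

\subsection{The matching upper bound at large degree}

In this subsection $\Delta$ is large, implied constants are absolute, and
\[
h=\lceil\Delta^{3/5}\rceil,\qquad\delta=\frac h\Delta,\qquad y_0=\frac{1-1/\Delta}{\kappa\Delta}.
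\]
The \emph{weight} of an edge set $F$ is $y_0^{|F|}$. Evaluating at $z=0.64$ shows that $\kappa>1.11$.

\begin{lemma}[Gaussian bound]\label{lem:gauss}
The leafless edge sets of a graph on $n$ vertices have total weight at most $\Delta^{n/(2\sqrt\Delta)}$.
\end{lemma}
\begin{proof}
Let $\alpha_i$ and $\mathbf e_i$ be the eigenvalues and real orthonormal eigenvectors of the adjacency matrix. With independent standard real Gaussians $\xi_i$, set $\varphi=\sum_i\sqrt{y_0\alpha_i}\,\xi_i\mathbf e_i$. The square root is imaginary when $\alpha_i<0$. Then
\[
\mathbb E\exp\Big(\sum_vs_v\varphi_v\Big)=\exp\Big(y_0\sum_{vw\in E}s_vs_w\Big),\qquad
\sum_v|\varphi_v|^2=y_0\sum_i|\alpha_i|\xi_i^2 .
\]
Let $g(z)=1+\sum_{j=2}^\Delta z^j/j!$. By the first identity, $\mathbb E\prod_vg(\varphi_v)$ is the sum of the coefficients of the monomials $\prod_vs_v^{j_v}$ with all $j_v\in\{0,2,\dots,\Delta\}$. All contributions are nonnegative, and every leafless set contributes its weight.

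Since $|g(z)|\le e^{|z|}-|z|\le e^{\kappa|z|^2/2}$, the second identity bounds the expectation by
\[
\prod_i(1-\kappa y_0|\alpha_i|)^{-1/2}\le\Delta^{\sum_i|\alpha_i|/(2\Delta)} .
\]
Here we used $1-(1-1/\Delta)s\ge\Delta^{-s}$ for $s\in[0,1]$. Finally, $\sum_i|\alpha_i|\le(n\sum_i\alpha_i^2)^{1/2}\le n\sqrt\Delta$.
\end{proof}

This bound grows with the volume, so it must be localized. Call $W\subseteq V$ \emph{thick} if $G[W]$ is connected and has minimum degree greater than $h$. We cover thick sets using the random dominating-set argument~\cite{AS}, in the manner of Sapozhenko's approximations~\cite{Sap}.

\begin{lemma}[Loops in thick sets]\label{lem:thick}
Fix a vertex $w$ and an integer $n$. The loops through $w$ that lie in some thick set of size $n$ have total weight at most $e^{\varepsilon n}$, where $\varepsilon=O(\Delta^{-1/10}\log^2\Delta)$.
\end{lemma}
\begin{proof}
Let $W\ni w$ be thick, with $|W|=n>h$. Select each of its vertices independently with probability $(\log h)/h$. Add $w$ and all vertices of $W$ with no selected neighbor. The expected size is at most $n(\log h)/h+n/h+1$. So there is a set $X$ with $w\in X\subseteq W$ and $|X|\le s:=\lfloor n(2+\log h)/h\rfloor$ whose closed neighborhood contains $W$.

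Since $G[W]$ is connected, $X$ is connected under the relation of being at distance at most three. Traversing a spanning tree lists $X$ in $2s$ such steps from $w$, allowing repeats. A ball of radius three has at most $\Delta^3$ vertices, so at most $\Delta^{6s}$ sets $X$ arise.

The closed neighborhood of $X$ has at most $(\Delta+1)s$ vertices. By Lemma~\ref{lem:gauss}, the total weight is at most $\Delta^{6s+(\Delta+1)s/(2\sqrt\Delta)}$, which has the stated form.
\end{proof}

\begin{lemma}[Loop count]\label{lem:count}
Let $\nu_k$ be the number of loops with $k$ edges through a vertex $v$. For every $\theta\in(0,1)$,
\begin{align}
\nu_k\,y_0^k&\le\Big[e^{2\varepsilon}(1-\theta)^{-4}(2/\theta^2)^{2/h}e^{4\delta/\theta^4}\Big]^k,\label{eq:long}\\
\nu_k\,\Delta^{-k}&\le(1-\theta)^{-4k}\big(e^{4k\delta/\theta^4}-1\big)\qquad\text{if }k\le h.\label{eq:short}
\end{align}
\end{lemma}
\begin{proof}
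Fix an order on $V$. Let $H$ be such a loop. It has at most $k$ vertices.

\emph{Step 1: removing edges that have few possible positions.} Start with $W=V(H)$. While some vertex of $W$ has at most $h$ $G$-neighbors in its own component of $H[W]$, delete the first such vertex. Call the edges of $G$ that joined it to that component \emph{candidates}. There are at most $hk$ candidates. The final components $W_1,\dots,W_r$ are thick, so $r\le k/h$. Every edge of $H$ that is not inside some $W_i$ is a candidate.

Build $H'\subseteq H$ as follows. Start from $\bigcup_iH[W_i]$ and restore the deleted vertices in reverse order. Give each restored vertex one edge of $H$ to each current component in which it has an $H$-neighbor. At every stage, $H'[W]$ and $H[W]$ have the same components. Thus $H'$ is connected and spans $V(H)$, and the deletion procedure run on $H'$ produces the same candidates. Given $H'$ and $q=|H\setminus H'|$, there are therefore at most $\binom{hk}q$ possible loops $H$.

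\emph{Step 2: cutting $H'$ into pieces.} Every leaf of $H'$ is an end of a removed edge, so $H'$ has at most $2q$ leaves. Let $C_i$ be what remains of $H[W_i]$ after repeatedly deleting vertices of degree at most one. Each $C_i$ is empty or is a loop. Contracting the nonempty $C_i$ turns $H'$ into a tree, which we root at the image of $v$.

Visit the leaves and the contracted vertices of this tree in order of increasing depth. For each, add the path joining it to the part already built, and then add $C_i$ if it is a contracted vertex. No such path has a contracted vertex in its interior, so it is a path of $G$.

In this way $H'$ is an edge-disjoint union of at most $p=2q+2\lfloor k/h\rfloor$ pieces. Each piece has a root, which is $v$ or a vertex of an earlier piece. Define the size of a path to be its length, and the size of $C_i$ to be $|W_i|$. The sizes sum to at most $2k$. The possible pieces with a given root and size $n$ have total weight at most $(\Delta y_0)^n+e^{\varepsilon n}\le2e^{\varepsilon n}$, by Lemma~\ref{lem:thick}.

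\emph{Step 3: summing over the pieces.} Scan a list of vertices that initially contains only $v$. At each vertex, place the pieces rooted there and append their new vertices to the list in the fixed order. This places every piece, and the list has length at most $k$.

Record the number of pieces at each position of the list, and the sizes of the pieces in order of placement. There are at most $\binom{k+p}p\binom{2k+p}p$ records. Given a record, the root of each piece is determined by the earlier pieces. We may thus sum over the pieces from last to first. Using $\binom{2k+p}p\le\theta^{-p}(1-\theta)^{-2k}$, the possible $H'$ for a given $q$ have total weight at most
\[
2^p\binom{2k+p}p^2e^{2\varepsilon k}\le(2/\theta^2)^p(1-\theta)^{-4k}e^{2\varepsilon k}.
\]
Multiply by $\binom{hk}qy_0^q$ and sum over $q$. Since $(1+4y_0/\theta^4)^{hk}\le e^{4k\delta/\theta^4}$, this gives \eqref{eq:long}.

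If $k\le h$, then $r=0$. So $H'$ is a tree, $q\ge1$, and there are at most $2q$ pieces, all of them paths. The same computation, with weight $1/\Delta$ per edge and without the term $q=0$, gives \eqref{eq:short}.
\end{proof}

Taking $\theta=\Delta^{-2/25}$ in \eqref{eq:long} yields
\[
\nu_k\le(\kappa\Delta e^{\eta})^k,\qquad\eta=C_0\Delta^{-2/25},
\]
with an absolute constant $C_0\ge1$. Put $y_1=e^{-2\eta}/(\kappa\Delta)$. For $k\le h$ use \eqref{eq:short} with $\theta=1/50$, for which $(1-\theta)^{-4}<1.09$. Then
\begin{equation}\label{eq:small}
\sum_{l\ni v}y_1^{|l|}\le\sum_{k\le h}\Big(\frac{1.09}{1.11}\Big)^k\big(e^{O(k\delta)}-1\big)+\sum_{k>h}e^{-\eta k}=O(\Delta^{-2/5}).
\end{equation}
For large $\Delta$ this is less than $1-e^{-\eta}$. Since $|V(l)|\le|l|$, the pair $(y_1e^{-\eta},e^\eta)$ is admissible. Lemma~\ref{lem:GK} gives $c_*\le\log(\kappa\Delta)+3\eta$, which completes the proof of Theorem~\ref{thm:value}.

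\section{The ratio expansion}\label{sec:ratio}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
We first find an admissible pair $(y,\beta)$ with $y\ge e^{d-c}$ and
\begin{equation}\label{eq:sigma}
K\sum_{\emptyset\ne F\in\St_A}y^{|F|}\beta^{|V(F)\setminus A|}\le0.83 .
\end{equation}
In case (i) take \eqref{eq:choice}. Lemma~\ref{lem:explore} bounds the sum by $u^\Delta-1\le e^{3/5}-1<0.83$.

In case (ii) take $y=e^{-\epsilon}/(\kappa\Delta)$ and $\beta=e^\eta$. For large $\Delta$ this pair is admissible and $y\beta\le e^{-\epsilon/2}y_1$. Given a string on $A$, repeatedly delete the path from a leaf to the next vertex whose degree is not two. No new leaves appear, and each component vanishes or becomes a loop. Hence the string is an edge-disjoint union, over $a\in A$, of a possibly trivial path from $a$ and at most one loop through its end. By \eqref{eq:small},
\[
\sum_{F\in\St_A}y_1^{|F|}\le\Big(\frac2{1-\Delta y_1}\Big)^{|A|}\le21^{|A|}.
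\]
Since $|V(F)\setminus A|\le|F|$, strings with more than $k_0$ edges contribute at most $K\,21^{|A|}e^{-\epsilon k_0/2}$ to \eqref{eq:sigma}. Fix $k_0$ so that this is at most $1/2$.

By the degree sum, a string with $k\ge1$ edges has at most $k-1$ vertices outside $A$. There are thus $O_{k,|A|}(\Delta^{k-1})$ such strings. Those with $k\le k_0$ contribute an amount that tends to zero as $\Delta\to\infty$. This proves \eqref{eq:sigma}.

Now let $|\zeta|\le e^d$. Remove the vertices of $V(F)\setminus A$ in an order in which each is adjacent to $A$ or to an earlier one. Lemma~\ref{lem:GK} gives
\[
|\Xi_{V\setminus(A\cup V(F))}/\Xi_{V\setminus A}|\le\beta^{|V(F)\setminus A|}.
\]
Apply \eqref{eq:strings} to $O_A$ and to the identity on $A$, whose strings have $(c,1)$-decay by (F2) and (F3). We get
\begin{equation}\label{eq:disks}
\Big|\frac{\ZZ^{O_A}}{\ev{O_A}_\BP\,\Xi_{V\setminus A}}-1\Big|\le0.83,\qquad
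\Big|\frac{\ZZ}{\Xi_{V\setminus A}}-1\Big|\le0.83 .
\end{equation}
Therefore $\log(f_{O_A}/f_{O_A}(0))$ is analytic on this disk and bounded by $2\log(1/0.17)<4$. By Cauchy's estimate its Taylor remainder at $\zeta=1$ is at most $4e^{-d(m+1)}/(1-e^{-d})$. Exponentiating proves the theorem.
\end{proof}

Finally, suppose $d<c-c_1$. The second bound in \eqref{eq:disks} with $A=\{v\}$ uses only loop decay, and it holds on every connected graph. It supplies \eqref{eq:one} for $U=V$, with $0.83$ in place of $(1+\theta)/2$. This proves the last sentence of Theorem~\ref{thm:local}.

\end{document}
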